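# The Price of Nestedness for Probabilistic Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic explanation keeps at most $k$ features of a sufficient explanation $I$, at the cost of some probability of error. The greedy descent and greedy ascent algorithms of Bounia and Koriche order the features without looking at $k$, so their answers for different size limits are nested. We ask how much error this nestedness must cost. For arbitrary classifiers, the worst-case factor is $(1-c)^{-1+o(1)}$, where $c$ is the curvature of the mistake function. For decision trees in which each feature of $I$ is tested once, the curvature disappears and we find the exact constants. If $I$ lies on the decision path and the distribution is uniform, the factor is $1$: both greedy algorithms are optimal for every $k$, although their curvature guarantees are at least exponential in $|I|$. Under product distributions the factor is $2$, attained by a new descent method, while the greedy algorithms can be arbitrarily bad. If $I$ is an abductive explanation that may leave the path, the factor is $4$. We also derive additive guarantees for path explanations in arbitrary decision trees.

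## 1 INTRODUCTION

A person who receives a prediction from a classifier may want to know which features were responsible for it. Formal approaches to eXplainable Artificial Intelligence (XAI) answer with an *abductive explanation*, that is, a minimal set of features whose values force the prediction [Ignatiev et al., 2019]. Such a set can be too long to read. A *probabilistic explanation* [Wäldchen et al., 2021] is shorter, and only makes the prediction likely.

Bounia and Koriche [2023] studied the task of selecting, within a given explanation $I$, at most $k$ features with minimum error. They showed that the number of mistakes is supermodular, and analyzed two greedy algorithms in terms of its curvature $c$. In their experiments, where $I$ is the path of a decision tree, both algorithms nearly matched an exact solver whenever that solver finished.

These algorithms have a property that their analysis does not examine. The order in which they select features does not depend on $k$. Each therefore computes one *ranking* of $I$ and returns a prefix of it. The same is true of any method that scores features and displays the top ones. This is convenient, since a user who asks for more detail sees new reasons added and none withdrawn. But optimal explanations of different sizes can be disjoint. How much accuracy is lost by committing to one ranking, and do the greedy algorithms lose more than they have to?

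We call the least factor that one ranking can guarantee for all size limits the *price of nestedness*. Say that $I$ is *read-once* in a decision tree if each of its features labels exactly one node. Other features may be repeated. Table 1 gives our answer, with matching upper and lower bounds in every row.

| Explanation $I$ | Distribution | Worst-case price | Attained by |
|---|---|---|---|
| read-once, on the decision path | uniform | $1$ | greedy descent, greedy ascent |
| read-once, on the decision path | product | $2$ | guided descent |
| read-once, abductive | uniform or product | $4$ | doubling |
| abductive, any classifier | uniform | $(1-c)^{-1+o(1)}$ | sorting |

*Table 1: Supremum of the price of nestedness. In the last row, $c\to1$.*

The first row is a case of a more general result. Under any product distribution, both greedy algorithms have worst-case ratio exactly $\rho$, the largest factor by which the probability of disagreeing with the instance increases along the path. The last row shows that the known curvature guarantee $1/(1-c)$ has the best exponent available to any ranking method, whatever its running time.

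Section 2 defines the problem and treats arbitrary classifiers. Section 3 describes the error function of read-once explanations. The algorithms and their lower bounds are in Section 4, and Section 5 discusses earlier work and open questions.

## 2 NESTED EXPLANATIONS

### 2.1 NOTATION AND PROBLEM FORMULATION

Fix a classifier $h:\{0,1\}^d\to\{0,1\}$ and an instance $\boldsymbol x$. Let $\boldsymbol y$ be a random instance with independent coordinates, where $y_i\ne x_i$ with probability $p_i\in(0,1)$. Put $q_i=1-p_i$. The *uniform* case is $p_i=\frac12$ for all $i$. The error of a set $S\subseteq[d]$ is
$$\epsilon(S)=\Pr[h(\boldsymbol y)\neq h(\boldsymbol x)\mid \boldsymbol y_S=\boldsymbol x_S].$$
A set $I$ is *sufficient* if $\epsilon(I)=0$, and *abductive* if it is minimal with this property. Throughout, $I$ is a sufficient set of size $n\ge1$, and
$$\mathrm{opt}(k)=\min\{\epsilon(S):S\subseteq I,\ |S|\le k\}.$$

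A *ranking* is a chain $\varnothing=S_0\subset S_1\subset\dots\subset S_n=I$ with $|S_j|=j$. Since $\epsilon$ is not monotone, we allow the level-wise selection of Bounia and Koriche, which returns the best prefix within the size limit. Thus, a ranking is *$\alpha$-competitive* if
$$\min_{j\le k}\epsilon(S_j)\le\alpha\cdot\mathrm{opt}(k)\qquad\text{for all }0\le k\le n.$$

**Problem 1.** Given $h$, $\boldsymbol x$, $I$ and the distribution, find an $\alpha$-competitive ranking with $\alpha\ge 1$ as small as possible. The least such $\alpha$ is the *price of nestedness*.

**Example 1.** Let $h=x_1x_2x_3\vee x_2x_3x_4\vee x_1\overline x_2\overline x_3$, with $\boldsymbol x=(1,1,1,1)$, $I=\{1,2,3\}$ and the uniform distribution. The set $\{2,3\}$ has error $\frac14$, and the other pairs have error $\frac12$. The set $\{1\}$ has error $\frac12$, the other singletons have error $\frac58$, and $\epsilon(\varnothing)=\frac{11}{16}$. So the optima for $k=1$ and $k=2$ are disjoint, and the price is $\frac54$.

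It is easier to work with the features that are *dropped*. For $R\subseteq I$, define
$$F(R)=\epsilon(I\setminus R),\qquad V(m)=\min_{|R|=m}F(R).$$
A ranking is then described by the sets $R_m=I\setminus S_{n-m}$. The size limit $k=n-m$ permits the sets $R_{m'}$ with $m'\ge m$. We write $R+i$ and $R-i$ for adding and removing one feature. The two greedy algorithms are as follows, with ties broken arbitrarily.

- *Greedy Descent* (GD) starts from $R_0=\varnothing$, and takes $R_m=R_{m-1}+g$ with $F(R_m)$ minimum.
- *Greedy Ascent* (GA) starts from $R_n=I$, and takes $R_{m-1}=R_m-g$ with $F(R_{m-1})$ minimum.

In the uniform case, these are the selection rules of Bounia and Koriche. Their version of GA may exceed the size limit, which we do not allow.

### 2.2 RANKING FOR ARBITRARY CLASSIFIERS

In this subsection, the distribution is uniform and $I$ is abductive. Call $\boldsymbol y$ a *mistake* if $h(\boldsymbol y)\ne h(\boldsymbol x)$. Let $\mu(S)=2^{d-|S|}\epsilon(S)$ count the mistakes that agree with $\boldsymbol x$ on $S$. As $\mu(I)=0$, the curvature $c$ of $\mu$ over $2^I$ is given by
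$$\kappa:=\frac1{1-c}=\max_{i\in I}\frac{\mu(\varnothing)-\mu(\{i\})}{\mu(I-i)}.\tag{1}$$
The numerator counts the mistakes with $y_i\neq x_i$. The guarantees stated by Bounia and Koriche are $\kappa$ for GA and $(e^{\kappa-1}-1)/(\kappa-1)$ for GD.

**Proposition 1.** The price of nestedness is at most $\kappa$. Conversely, let $L\ge2$ and $n=2^L-1$. There are decision trees with arbitrarily large $\kappa$ whose price is at least $4^{-n}\kappa^{1-1/L}$. In these trees, $I$ is abductive and consists of the $n$ features on the path of $\boldsymbol x$. For $L=2$, no feature is tested more than twice.

*Proof.* The upper bound is the usual comparison with a modular function. A mistake counted by $\mu(I\setminus R)$ differs from $\boldsymbol x$ on at least one feature of $R$. Those that differ on exactly one are counted by $\sum_{i\in R}\mu(I-i)$. Hence
$$\sum_{i\in R}\mu(I-i)\le\mu(I\setminus R)\le\kappa\sum_{i\in R}\mu(I-i).$$
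Dropping features in increasing order of $\mu(I-i)$ is therefore within $\kappa$ of the best set of each size. This ranking is $\kappa$-competitive.

For the lower bound, let $\delta=2^{-r}$ and $\boldsymbol x=\boldsymbol 1$. A *coin of bias $\delta^s$* is a subtree that computes the disjunction of $rs$ fresh features, so it outputs $0$ with probability $\delta^s$. Partition $I$ into blocks $B_1,\dots,B_L$ with $|B_j|=2^{j-1}$. The path of $\boldsymbol x$ tests these blocks in order and ends in a leaf $1$.

For $i\in B_j$, the $0$-child of the path node of $i$ tests the features of $B_{j+1},\dots,B_L$ one after another. At the first value $0$, it enters a coin of bias $\delta^{L-j}$. If there is none, it enters a coin of bias $\delta^{2L-j}$. Each assignment of the dropped features has probability at least $2^{-n}$, so:

1. $F(B_j)\le\delta^{2L-j}$;
2. $F(R)\ge2^{-n}\delta^{2L-j}$ if $R$ meets $B_j$;
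3. $F(R)\ge2^{-n}\delta^{L-j}$ if $R$ meets both $B_j$ and a later block.

By item 2, $I$ is abductive. Consider any ranking, and let $B_j$ contain its first dropped feature.

If $j=L$, take $m=1$. Every permitted set has error at least $2^{-n}\delta^L$, whereas $F(B_1)\le\delta^{2L-1}$. If $j<L$, take $m=2^j$. The first $j$ blocks contain only $2^j-1$ features, so item 3 applies to every permitted set, whereas $F(B_{j+1})\le\delta^{2L-j-1}$. In both cases the ratio is at least $2^{-n}\delta^{1-L}$.

It remains to bound $\kappa$. For $i\in B_j$, we have $\mu(I-i)=2^{d-n}\delta^{2L-j}$. An instance with $y_i=0$ leaves the path in block $j$ or earlier, and so reaches a coin of bias at most $\delta^{L-j}$. Thus $\kappa\le2^n\delta^{-L}$, and the price is at least $4^{-n}\kappa^{1-1/L}$. As $\delta\to0$, the price tends to infinity, and so does its upper bound $\kappa$. □

In particular, two tests per feature already make the price unbounded, even when $|I|=3$. We now turn to features that are tested once.

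## 3 CASCADE FUNCTIONS

### 3.1 EVALUATING READ-ONCE EXPLANATIONS

Let $h$ be given by a decision tree in which the sufficient set $I$ is read-once. Write $j\prec i$ if the node of $j$ is a proper ancestor of the node of $i$. We say that $I$ is *on the path* if all its nodes are visited by $\boldsymbol x$. An example is the *path explanation*, which contains every feature tested on the path of $\boldsymbol x$.

**Proposition 2.** Suppose that $I$ is read-once, and that it is on the path or abductive. With $w_i=F(\{i\})$, every $R\subseteq I$ satisfies
$$F(R)=\sum_{i\in R}w_i\prod_{j\in R,\ j\prec i}q_j.\tag{2}$$

*Proof.* We claim that the branch from the root to the node of $i\in I$ agrees with $\boldsymbol x$ on every $j\prec i$. This is clear if $I$ is on the path. If $I$ is abductive, some mistake $\boldsymbol y$ agrees with $\boldsymbol x$ on $I-i$. It must visit the node of $i$, since otherwise resetting $y_i$ to $x_i$ would contradict sufficiency. This proves the claim.

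Let $E_i$ be the event that $\boldsymbol y$ is a mistake, visits the node of $i$, and has $y_i\ne x_i$. By sufficiency, every mistake belongs to some $E_i$. By the claim, the subtree entered when $y_i\ne x_i$ tests no feature of $I$. So the events $E_i$ are disjoint.

Moreover, $E_i$ is the conjunction of $y_i\ne x_i$, of $y_j=x_j$ for all $j\prec i$, and of an event on the features outside $I$. Let $a_i$ be the probability of the last event. Given that $\boldsymbol y$ agrees with $\boldsymbol x$ on $I\setminus R$, the event $E_i$ has probability $0$ if $i\notin R$, and $p_ia_i\prod_{j\in R,\,j\prec i}q_j$ otherwise. Taking $R=\{i\}$ gives $w_i=p_ia_i$. □

Removing from $R$ a feature with no descendant in $R$ deletes one term of (2) and leaves the others unchanged. Hence $V$ is non-decreasing, and
$$\mathrm{opt}(n-m)=V(m).$$
To show that a ranking is $\alpha$-competitive, it thus suffices to prove $F(R_m)\le\alpha V(m)$ for all $m$.

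### 3.2 EXPLANATIONS ON THE PATH

When $I$ is on the path, number its features $1,\dots,n$ from the root. Put $Q(A)=\prod_{j\in A}q_j$, and let $R_{<i}$ and $R_{>i}$ be the parts of $R$ before and after $i$. Then (2) reads
$$F(R)=\sum_{i\in R}w_i\,Q(R_{<i}).$$
We call any function of this form, with weights $w_i\ge0$, a *cascade function*. Its *skew* is
$$\rho=\max_{i\le j}\ p_j/p_i .$$
The skew is $1$ in the uniform case, and more generally whenever $p_1\ge\dots\ge p_n$.

We use three identities:
$$F(A\cup B)=F(A)+Q(A)F(B)\quad\text{if all of $A$ precedes all of $B$},\tag{3}$$
$$F(R+i)-F(R)=Q(R_{<i})\big(w_i-p_iF(R_{>i})\big)\quad\text{if } i\notin R,\tag{4}$$
$$\sum_{i\in R}p_i\,Q(R_{<i})=1-Q(R).\tag{5}$$
The first is immediate, the second follows from the first, and the third telescopes.

Up to scaling, every cascade function with positive weights comes from a read-once tree. Scale the weights so that $w_i<p_i$, which changes no ratio, and take $\boldsymbol x=\boldsymbol 1$. The path tests $1,\dots,n$ and ends in a leaf $1$. The $0$-child of node $i$ outputs the value of a fresh feature, which is $0$ with probability $w_i/p_i$. Lower bounds can therefore be stated directly for cascade functions.

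Curvature says little about these instances. Suppose the distribution is uniform, and $I$ is read-once, on the path and abductive. The event $E_1$ contains $2^dw_1$ mistakes with $y_1\ne x_1$, while $\mu(I-1)=2^{d-n+1}w_1$. So (1) gives $\kappa\ge2^{n-1}$ on *every* such instance.

**Example 2.** In the uniform case, let $(w_1,w_2,w_3)=(\frac14,\frac18,\frac5{16})$. The pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have values $\frac{10}{32}$, $\frac{13}{32}$ and $\frac9{32}$. Feature $3$ is the most costly to drop alone, yet it should be dropped before feature $1$. Sorting by weight is thus not optimal.

## 4 RANKING ALGORITHMS

In Sections 4.1 to 4.3, $I$ is read-once and on the path, so $F$ is a cascade function.

### 4.1 GREEDY DESCENT

The analysis rests on the fact that one step of GD leaves another cascade function.

**Proposition 3.** For every cascade function of skew at most $\rho$, GD satisfies $F(R_m)\le\rho V(m)$ for all $m$. For each $\rho\ge1$, no smaller competitive ratio holds for GD on this class.

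*Proof.* We use induction on $m$, over all cascade functions of skew at most $\rho$. The case $m=0$ is trivial.

The first feature $g$ chosen by GD has minimum weight. Define $F'(B)=F(B+g)-w_g$ for $B\subseteq I-g$. By (3),
$$F'(B)=F(B_{<g})-w_g\big(1-Q(B_{<g})\big)+Q(B_{<g})\,q_gF(B_{>g}).$$
By (5), $F'$ has the cascade form, with weights $w_i-p_iw_g$ for $i<g$ and $q_gw_i$ for $i>g$. These are non-negative because $w_g$ is minimum. The skew of $F'$ is at most $\rho$, and the remaining steps form a run of GD on $F'$. Writing $V'$ for its optimal values, we claim that
$$V'(m-1)\le V(m)-w_g/\rho.\tag{6}$$
The induction hypothesis then gives $F(R_m)\le w_g+\rho V'(m-1)\le\rho V(m)$.

To prove (6), let $O$ attain $V(m)$. If $g\in O$, then $F'(O-g)=V(m)-w_g$, and we are done. Otherwise, let $b$ be the last feature of $O$ and let $A=O-b$. It suffices to show that
$$F(A+g)-F(O)\le w_g(1-1/\rho).\tag{7}$$
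Note that $F(O)=F(A)+Q(A)w_b\ge F(A)+Q(A)w_g$. Put $A_1=A_{<g}$ and $A_2=A_{>g}$, either of which may be empty. Every $i\in A_2$ has $w_i\ge w_g$ and $p_g\ge p_i/\rho$, so (5) gives
$$p_gF(A_2)\ge\frac{w_g}{\rho}\big(1-Q(A_2)\big).$$
Combining these inequalities with (4),
$$\begin{aligned}F(A+g)-F(O)&\le Q(A_1)\big(w_g-p_gF(A_2)-Q(A_2)w_g\big)\\&\le Q(A_1)\big(1-Q(A_2)\big)\,w_g(1-1/\rho).\end{aligned}$$
This proves (7).

For tightness, let a block $A$ precede a block $B$, each with $N$ features. Take $p_i=\frac1{2\rho}$ and $w_i=1-\zeta$ on $A$, for a small $\zeta>0$. Take $p_i=\frac12$ and $w_i=1$ on $B$. While $R\subsetneq A$, adding a feature of $A$ costs $(1-\zeta)Q(R)$, and adding one of $B$ costs $Q(R)$. Hence $R_N=A$, and for all $m\ge N$,
$$F(R_m)\ge F(A)=2\rho(1-\zeta)\big(1-Q(A)\big).$$
As $V(N)\le F(B)\le2$, the resulting lower bound on the ratio tends to $\rho$ when $N\to\infty$ and $\zeta\to0$. □

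### 4.2 GREEDY ASCENT

For GA, we compare the run with its trace on the features $2,\dots,n$.

**Proposition 4.** For every cascade function of skew at most $\rho$, GA satisfies $F(R_m)\le\rho V(m)$ for all $m$. For each $\rho\ge1$, no smaller competitive ratio holds for GA on this class.

*Proof.* We use induction on $n$. The cases $m=0$ and $m=n$ are trivial, and they cover $n=1$.

For $B\subseteq\{2,\dots,n\}$, we have $F(B+1)=w_1+q_1F(B)$. So the order in which GA removes the features $2,\dots,n$ is a run of GA on the restriction of $F$ to these features. Let $B_{n-1}\supset\dots\supset B_0$ be its sets, let $G(m)=F(B_m)$, and let $U(m)$ be the optimal values of the restriction. By induction, $G\le\rho U$. Also,
$$V(m)=\min\{U(m),\ w_1+q_1U(m-1)\}\qquad(1\le m\le n-1).\tag{8}$$

Put $\gamma_m=G(m)-G(m-1)$. This is non-negative, because GA could remove the last feature of $B_m$. With $\bar p=\max_ip_i$, we first show that
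$$\gamma_m\ge(1-\bar p)\gamma_{m-1}\qquad(2\le m\le n-1).\tag{9}$$
Write $B_{m-2}=A$, $B_{m-1}=A+e$ and $B_m=A+e+g$. The choice made by GA gives $F(A+e)\le F(A+g)$. If $g<e$, then by (4),
$$\gamma_m\ge F(A+g+e)-F(A+g)=q_g\gamma_{m-1}.$$
If $e<g$, then again by (4),
$$\gamma_m=q_e\big(F(A+g)-F(A)\big)\ge q_e\gamma_{m-1}.$$
This proves (9).

Now define
$$D(m)=\gamma_m+p_1G(m-1),\qquad \bar D(m)=\gamma_m+\bar p\,G(m-1).$$
By (9), $\bar D$ is non-decreasing. Since $p_1\le\bar p\le\rho p_1$, we have $D\le\bar D\le\rho D$. Therefore
$$G(m)-q_1G(m-1)=D(m)\le\rho D(m')\qquad\text{whenever }m\le m'.\tag{10}$$

Let $t$ be the least index with $1\in R_t$, and let $1\le m\le n-1$.

*Case $m\ge t$.* Here $R_m=B_{m-1}+1$, so $F(R_m)=w_1+q_1G(m-1)$. From $R_{m+1}=B_m+1$, GA could have removed feature $1$, so $F(R_m)\le G(m)$ too. By $G\le\rho U$ and (8), $F(R_m)\le\rho V(m)$.

*Case $m<t$.* Here $F(R_m)=G(m)\le\rho U(m)$. From $R_t=B_{t-1}+1$, GA chose $B_{t-1}$ when $B_{t-2}+1$ was available, which means that $D(t-1)\le w_1$. By (10),
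$$G(m)\le\rho w_1+q_1G(m-1)\le\rho\big(w_1+q_1U(m-1)\big).$$
Again (8) gives the result.

For tightness, let feature $1$ have $p_1=\frac1{2\rho}$ and $w_1=(1+\zeta)/\rho$. It is followed by a block $B$ of $N$ features with $p_i=\frac12$ and $w_i=1$. At the first step, removing feature $1$ saves $w_1-p_1F(B)\ge\zeta/\rho$. Removing any other feature saves at most $2^{1-N}$. For large $N$, GA thus removes feature $1$ first, and $F(R_m)\ge1$ for all $m\ge1$. But $V(1)\le(1+\zeta)/\rho$. □

**Corollary 1.** Let the distribution be uniform, and let $I$ be read-once and on the path. Then every run of GD or GA satisfies $\epsilon(S_k)=\mathrm{opt}(k)$ for all $k$.

The same ranking also solves the converse problem. For any threshold $\varepsilon$, its shortest prefix with error at most $\varepsilon$ is a smallest such subset of $I$.

### 4.3 GUIDED DESCENT

When the skew is large, both greedy algorithms can be poor. Nestedness itself, however, never costs more than a factor of $2$. Algorithm 1 consults an optimal set of each size, and takes from it the new feature closest to the root.

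> **Algorithm 1: Guided Descent**
>
> **Input:** a cascade function $F$ over $[n]$
>
> 1. Set $R_0=\varnothing$.
> 2. For $m=1$ to $n$:
>    - let $O_m$ be a set of size $m$ with $F(O_m)=V(m)$;
>    - let $e_m$ be the first feature of $O_m\setminus R_{m-1}$;
>    - set $R_m=R_{m-1}+e_m$.
> 3. Return $R_0,\dots,R_n$.

If $V_i(m)$ denotes the optimum over the features $i,\dots,n$, then
$$V_i(m)=\min\{V_{i+1}(m),\ w_i+q_iV_{i+1}(m-1)\}.\tag{11}$$
Given the weights, the algorithm therefore needs $\mathcal O(n^2)$ arithmetic operations.

**Proposition 5.** For every cascade function and every $m$, Guided Descent satisfies
$$F(R_m)\le\big(2-\min_ip_i\big)\,V(m).$$

*Proof.* Fix $m\ge1$, and put $R=R_m$ and $\beta=V(m)$. We split each weight into a truncated part and an excess, and bound the two contributions separately. For $i\in R$, define
$$W_i=\max_{A\subseteq R_{<i}}\frac{\beta-F(A)}{Q(A)},\qquad u_i=\min\{w_i,\ p_iW_i\}.$$
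Define $W_\infty$ by the same maximum over all $A\subseteq R$. In view of (3), $W_i$ is the largest value that the features from $i$ onward can have in a set of total value at most $\beta$ whose earlier features come from $R$.

*The truncated parts.* Let $i^+$ be the successor of $i$ in $R$, or $\infty$ if $i$ is last. For $A\subseteq R_{<i}$,
$$\frac{\beta-F(A+i)}{Q(A+i)}=\frac1{q_i}\left(\frac{\beta-F(A)}{Q(A)}-w_i\right).$$
Thus $W_{i^+}=\max\{W_i,(W_i-w_i)/q_i\}$, which can be written as $u_i=W_i-q_iW_{i^+}$. The first feature of $R$ has $W_i=\beta$, and $W_\infty\ge\beta\ge0$. So the following sum telescopes:
$$\sum_{i\in R}Q(R_{<i})\,u_i=\beta-Q(R)W_\infty\le\beta.\tag{12}$$

*The excesses.* Let $i=e_s$ with $s\le m$. Let $A$ and $B$ be the parts of $O_s$ before and after $i$. Since $i$ is the first feature of $O_s$ outside $R_{s-1}$, we have $A\subseteq R_{<i}$. Moreover,
$$F(A)+Q(A)\big(w_i+q_iF(B)\big)=V(s)\le\beta,$$
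so $W_i\ge w_i+q_iF(B)$. Using (4), and then $F(O_s-i)\ge V(s-1)$, we get
$$w_i-p_iW_i\le q_i\big(w_i-p_iF(B)\big)=q_i\,\frac{F(O_s)-F(O_s-i)}{Q(A)}\le q_i\,\frac{V(s)-V(s-1)}{Q(A)}.$$
The last expression is non-negative, so it also bounds $w_i-u_i=\max\{0,w_i-p_iW_i\}$. As $Q(R_{<i})\le Q(A)$,
$$Q(R_{<i})(w_i-u_i)\le q_i\big(V(s)-V(s-1)\big).$$
Summing over $s=1,\dots,m$ bounds the total excess by $\beta\max_iq_i$. Adding (12) gives $F(R)\le(1+\max_iq_i)\beta$. □

**Proposition 6.** For every $\alpha<2$, some cascade function with positive weights has no $\alpha$-competitive ranking.

*Proof.* Let a block $A$ of $N$ features, with $p_i=\delta$ and $w_i=1$, precede a block $B$ of $N+1$ features, with $p_i=1-\delta$ and $w_i=N$. As $\delta\to0$,
$$F(R)\ \longrightarrow\ |R\cap A|+N\cdot\mathbf 1[R\cap B\ne\varnothing].$$
There are finitely many rankings, and the limit is positive on nonempty sets. So it suffices to bound the price of the limit function.

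Given a ranking, let $m\le N+1$ be the first index at which $R_m$ meets $B$. Every $R_{m'}$ with $m'\ge m$ has value at least $m-1+N$. Some set of size $m$ has value at most $\min\{m,N\}$. The ratio is at least $2-\frac1N$, which exceeds $\alpha$ for large $N$. □

### 4.4 ABDUCTIVE EXPLANATIONS OFF THE PATH

An abductive explanation may contain features from several branches. The order $\prec$ is then a forest, and the price rises to $4$, even for the uniform distribution. Both halves of the proof adapt the classical analysis of online bidding [Chrobak et al., 2008].

**Proposition 7.** If $I$ is read-once and abductive, then under any rational product distribution a $4$-competitive ranking can be computed in polynomial time. Such a ranking also exists for real probabilities. For every $\alpha<4$, there is an abductive explanation in a read-once tree that has no $\alpha$-competitive ranking under the uniform distribution.

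*Proof.* Two facts follow term by term from (2). First, $F(A\cup B)\le F(A)+F(B)$. Second, if a set $O$ is listed with ancestors first, then each initial segment $A$ satisfies $F(A)\le F(O)$.

Optimal sets $O_m$ are found by dynamic programming on the forest. At the root of a subtree we use the recurrence (11). For two unrelated subforests the values add, so we try every division of $m$ between them.

Since $I$ is abductive, $V(1)>0$. For $t=0,1,\dots$, let $m_t$ be the largest $m$ with $V(m)\le2^tV(1)$. In phase $t$, drop the features of $O_{m_t}$ that have not yet been dropped, ancestors first.

Given $m\ge1$, let $t$ be least with $m\le m_t$. Then $V(m)\ge2^{t-1}V(1)$. For some $s\le t$, the set $R_m$ is the union of $O_{m_0},\dots,O_{m_{s-1}}$ and an initial segment of $O_{m_s}$. Hence
$$F(R_m)\le\sum_{s=0}^t2^sV(1)<2^{t+1}V(1)\le4V(m).$$

For the lower bound, choose an integer $r$ such that $\alpha'=\alpha/(1-2^{-r})<4$. Let $M$ be a large power of two and let $\boldsymbol x=\boldsymbol 1$. Start from a complete binary tree with $M$ leaves. Replace its $j$th leaf by a path that follows $1$-edges through a block $B_j$ of
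$$N_j=rM+\sum_{i<j}N_i$$
features and ends in a leaf $1$. The $0$-child of each node of $B_j$ is a subtree that outputs $0$ with probability $j/M$. All nodes carry distinct features. Then $I=\bigcup_jB_j$ is abductive, and
$$F(R)=\frac1{M^2}\sum_{j=1}^Mj\,\big(1-2^{-|R\cap B_j|}\big).$$
This function is monotone, so level-wise selection does not help.

Suppose a ranking is $\alpha$-competitive. Call a block *open* once $r$ of its features have been dropped. The set $R_{N_j}$ has at least $rM$ features in blocks of index at least $j$, so one of these blocks is open. Also, $F(R_{N_j})\le\alpha F(B_j)\le\alpha j/M^2$. So the indices of the blocks open in $R_{N_j}$ sum to at most $\alpha'j$.

List the blocks in their order of opening, and let $b_1<\dots<b_s=M$ be the successive record indices. Put $b_0=0$ and $\sigma_t=b_1+\dots+b_t$. For $j=b_t+1$, the blocks $b_1,\dots,b_{t+1}$ are all open in $R_{N_j}$. Hence
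$$\sigma_{t+1}\le\alpha'(b_t+1)\qquad(0\le t<s).$$
In particular $b_{t+1}\le4(b_t+1)$, so $s\to\infty$ as $M\to\infty$.

Fix $\lambda\in(\alpha',4)$ and $t_0\ge2$ such that $\alpha'(b+1)\le\lambda b$ for all $b\ge t_0$. Since $b_t\ge t$, we have $\sigma_{t+1}\le\lambda(\sigma_t-\sigma_{t-1})$ for $t_0\le t<s$. For these $t$, the ratios $z_t=\sigma_t/\sigma_{t-1}>1$ satisfy
$$z_{t+1}\le\lambda(1-1/z_t)\le\min\{4,\ \lambda z_t/4\}.$$
Thus $1<z_s\le4(\lambda/4)^{s-t_0-1}$, which is impossible for large $M$. □

### 4.5 APPLICATION TO ARBITRARY DECISION TREES

By Proposition 1, no constant factor survives once path features are tested again in other branches. An additive guarantee does survive.

Let $\mathcal T$ be any decision tree in which, as usual, no branch tests a feature twice. Let $I$ be the path explanation of $\boldsymbol x$. For $i\in I$, let $\mathcal T_i$ be the subtree that $\boldsymbol x$ does not enter at the path node of $i$. Define $\eta$ as the maximum, over $i$, of the probability that a random instance started at the root of $\mathcal T_i$ meets a feature of $I$. Let $\mathcal T^-$ be obtained by replacing, inside each $\mathcal T_i$, every topmost node labeled in $I$ with a leaf $h(\boldsymbol x)$. One traversal of $\mathcal T$ computes both $\eta$ and $\mathcal T^-$.

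**Proposition 8.** Under the uniform distribution, the following hold for all $k$, with errors measured in $\mathcal T$.

1. If GD or GA is run on $\mathcal T^-$, then $\epsilon(S_k)\le\mathrm{opt}(k)+\eta$.
2. If GD is run on $\mathcal T$ itself, then $\epsilon(S_k)\le\mathrm{opt}(k)+(n-k)\eta$.

*Proof.* In $\mathcal T^-$, the set $I$ is read-once and on the path. Let $F^-$ be its cascade function, with optimal values $V^-$. The subtree $\mathcal T_i$ that an instance enters is determined by the features in $I$. Whether it then reaches a replaced node is determined by the other features. Therefore
$$F^-\le F\le F^-+\eta.$$
Put $m=n-k$. Since $V^-$ is non-decreasing, $V^-(m)\le\mathrm{opt}(k)$. The first statement now follows from Corollary 1.

For the second, we need an exchange identity. Let $A\subsetneq B$ and $g\notin B$. Choose $b\in B\setminus A$ with no other element of $B\setminus A$ between $b$ and $g$. Then, for some integer $s\ge0$,
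$$F^-(B-b+g)-F^-(B)=2^{-s}\big(F^-(A+g)-F^-(A+b)\big).\tag{13}$$
Indeed, let $J$ be the interval with endpoints $b$ and $g$, and put $H=A\cap J$. The sets $H+g$ and $H+b$ have the same size, hence the same value of $Q$. By (3), every set $C$ with $C\cap J=H$ satisfies
$$F^-(C+g)-F^-(C+b)=Q(C_{<\min J})\big(F^-(H+g)-F^-(H+b)\big).$$
Comparing $C=A$ with $C=B-b$ gives (13).

Assume $m\ge1$, the case $m=0$ being trivial. For $0\le t\le m-1$, we construct a set $B_t\supseteq R_t$ of size $m$ with $F^-(B_t)\le V^-(m)+t\eta$. Let $B_0$ attain $V^-(m)$. Suppose GD adds $g$ to $A=R_t$. If $g\in B_t$, keep $B_{t+1}=B_t$. Otherwise, choose $b$ as above and set $B_{t+1}=B_t-b+g$. The greedy choice gives
$$F^-(A+g)\le F(A+g)\le F(A+b)\le F^-(A+b)+\eta,$$
so by (13) the value of $F^-$ grows by at most $\eta$.

Finally, $B_{m-1}$ is one of the candidates of GD at step $m$. Hence $F(R_m)\le F(B_{m-1})\le V^-(m)+m\eta$. □

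In the experiments of Bounia and Koriche, $I$ is the path explanation and the tests of the tree are the Boolean features. Whenever no test on the path recurs elsewhere, the agreement between the greedy algorithms and an exact solver is therefore forced. Proposition 8 bounds the gap for GD in the remaining cases. We have not measured $\eta$ on their benchmarks.

## 5 DISCUSSION

**Related Work.** Most work on probabilistic explanations fixes one size limit or one error threshold. The resulting problem is $\mathrm{NP}^{\mathrm{PP}}$-hard in general [Wäldchen et al., 2021]. For decision trees it is NP-hard [Arenas et al., 2022], and it is hard to approximate unless SAT has quasi-polynomial algorithms [Kozachinskiy, 2023]. Our lower bounds are unconditional, since they concern the existence of a good ranking.

Arenas et al. [2022] give polynomial-time algorithms for trees of bounded split number, which include read-once trees. We thus claim no novelty for computing a single optimum. The contribution here is to relate the optima of different sizes, and to determine the performance of the greedy rules. Izza et al. [2022] also shorten explanations by deleting features, without a guarantee relative to the optimum. Bassan et al. [2026] obtain approximation guarantees for *global* explanations from monotonicity and sub- or supermodularity, and show that local value functions lack these properties.

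The closest result we know is Lemma 1 of Subercaseaux et al. [2025]. It shows that, for linear classifiers under the uniform distribution, sorting features by signed weight yields optimal explanations for all thresholds. In our terms, the price is $1$ for that class. Their argument uses a fixed dominance order among features, which cascade functions lack (Example 2).

Several of our ideas come from outside XAI. Nested solutions are the subject of incremental optimization [Mettu and Plaxton, 2003, Lin et al., 2010]. The doubling argument and the recurrence in Proposition 7 are those of online bidding [Chrobak et al., 2008], and our part is their realization by abductive explanations. Proposition 6 encodes the rent-or-buy dilemma [Karlin et al., 1988].

Objectives of cascade form appear in simultaneous search [Chade and Smith, 2006] and in sponsored search [Aggarwal et al., 2008, Kempe and Mahdian, 2008], where nested optima are known. Those are maximization problems in which items are arranged in the most favorable order. Here we minimize, the tree imposes the order, and optima need not be nested. Greedy selection of a subsequence under linear position weights is also known to be optimal in programming-contest folklore (Codeforces problem 573E). Finally, the split into truncated parts and excesses in Proposition 5 is in the spirit of threshold proofs of the prophet inequality [Samuel-Cahn, 1984], with a threshold that varies along the path.

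**Perspectives.** The cost of nestedness depends on where the features of the explanation occur in the tree. It is bounded by a small constant when each occurs once, and is nearly linear in $1/(1-c)$ in the worst case. Three questions remain open. (i) For a given skew, the price on the path is at most $\min\{\rho,2\}$. What is its exact worst-case value? (ii) Can a randomized ranking achieve $\frac{e}{e-1}$ in expectation for all cascade functions, as in rent-or-buy problems? (iii) Can the factor $n-k$ in Proposition 8 be reduced, and does GA admit a similar guarantee on the unpruned tree?
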